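# Minimax Rates for Robust Offline Reinforcement Learning in Linear MDPs under Every $f$-Divergence Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline robust reinforcement learning with linear transitions is understood mainly for total variation (TV) balls. Guarantees for Kullback–Leibler (KL) balls assume a lower bound on a dual variable, and none is available for $\chi^2$ balls. We determine the minimax rate for every $f$-divergence ball, under both $d$-rectangular and $(s,a)$-rectangular uncertainty, assuming only a linear nominal model and partial coverage. The rate is governed by one scalar function: the largest probability that the adversary can give to an event of nominal probability $t$. With $K$ samples per step, it is $K^{-1/4}$ for $\chi^2$ and Hellinger balls and $1/\log K$ for KL balls. It is $K^{-1/2}$ exactly when $f$ has an affine asymptote. One algorithm attains all these rates, and its analysis rests on a sharp stability inequality for worst-case expectations. When the data at different steps are independent, the bounds match in all parameters up to a logarithm. For trajectory data, the upper bound costs at most a factor of the horizon in sample size.

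## 1 Introduction

A policy learned from logged data is often deployed under dynamics other than those that produced the log. The distributionally robust Markov decision process (DRMDP) handles this by optimizing against the worst kernel in a ball around the nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). For large state spaces, the basic nominal model is the linear MDP (Jin et al., 2020). A separate ball at each state-action pair makes the robust Q-function nonlinear. For this reason, most work uses $d$-rectangular sets, which put one ball around each latent factor (Ma et al., 2022).

Tang, Liu & Xu (2025) identified two gaps in this theory. Results for KL balls need an assumption on the dual variable that is hard to verify, and $\chi^2$ balls have neither a guarantee nor an efficient algorithm. They replaced the ball by a penalty and obtained $K^{-1/2}$ rates for the penalized objective. The original problem remained open:

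> *For which $f$-divergence balls can a robust policy be learned in a linear MDP, and at what rate?*

We answer this for every $f$. For a ball of radius $\rho>0$ and horizon $H$, define

$$
q(t)=\max\{p: D_f(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(t))\le\rho\},\qquad q_0=q(0),
$$
$$
\omega(t)=q(\min\{t,1\})-q_0,\qquad H_0=\min\{H,1/q_0\}.
$$

Our contributions are the following.

- **A sharp stability inequality.** Moving the distribution function of a $[0,1]$-valued variable by $t$ changes its worst-case expectation by at most $\omega(t)$, and equality can hold (Theorem 4.2).
- **One algorithm for all balls.** It needs no assumption on dual variables, no fail state and no robust Bellman completeness. It also handles $(s,a)$-rectangular balls around an arbitrary linear MDP (Theorem 5.1).
- **Matching lower bounds.** Let $u$ be the average feature uncertainty along the optimal policy, typically of order $K^{-1/2}$. For $q_0\le 1/2$ and data independent across steps, the $d$-rectangular minimax suboptimality is, up to a logarithm,
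$$H\min\{1,\;H_0\,\omega(u)\}.$$
For $(s,a)$-rectangular balls, $u$ is replaced by $\sqrt d\,u$ (Corollary 5.5).
- **A separation between balls and penalties.** For $\chi^2$ and KL, the $K^{-1/2}$ rate of the penalized problem is unattainable for the ball. In the $d$-rectangular case this holds even with a simulator (Proposition 5.6).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$ and $\nu V=\mathbb E_{s\sim\nu}V(s)$, and $\mathbf 1_i$ is the $i$-th basis vector. The function $f$ is convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. Set $f_\infty=\lim_{x\to\infty}f(x)/x$. If $\nu$ has density $\zeta$ with respect to $\mu$, plus a singular part, then
$$D_f(\nu\|\mu)=\mathbb E_\mu f(\zeta)+f_\infty(1-\mathbb E_\mu\zeta),\qquad \infty\cdot0=0.$$
We identify a law on $\mathbb R$ with its distribution function.

## 2 Related Work

**Linear DRMDPs.** The $d$-rectangular model builds on Goyal & Grand-Clément (2023). Ma et al. (2022) and Blanchet et al. (2023) treat KL balls when the optimal dual variable is bounded away from zero. Blanchet et al. (2023), Liu & Xu (2024) and Wang et al. (2024) treat TV balls. These papers and Tang et al. (2025) are the closest to ours. For $(s,a)$-rectangular balls, existing guarantees with function approximation assume robust completeness (Panaganti et al., 2022) or a model class of bounded complexity (Blanchet et al., 2023). Linearity of the nominal model implies neither.

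**Direct sampling.** In tabular DRMDPs with a simulator, $\chi^2$ balls admit the rate $K^{-1/2}$ (Yang et al., 2022; Shi et al., 2023). For one-step problems with power divergences of order $p$, Duchi & Namkoong (2021) obtain the exponent $\min\{1/2,1-1/p\}$, with a rare-event lower bound. Our exponent is $(1-1/p)/2$, because a linear MDP may reveal a distribution only through mixtures.

**Borrowed techniques.** We use the pessimism argument of Jin et al. (2021). Shifted distribution functions give confidence bounds for risk measures in Thomas & Learned-Miller (2019) and Keramati et al. (2020). Zhang et al. (2022) study linear regression of distribution functions. Shrinkage of the value range is known for TV (Shi et al., 2023; Liu & Xu, 2024). Hypercube lower bounds appear in Liu & Xu (2024) and Tang et al. (2025). Describing minimax rates by a modulus of continuity goes back to Donoho & Liu (1991).

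## 3 Problem Formulation

**Nominal model.** The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and the initial state $s_1$ is fixed. The rewards $r_h(s,a)\in[0,1]$ are known.

**Assumption 3.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $P_h^0(\cdot|s,a)=\langle\phi(s,a),\boldsymbol\mu_h(\cdot)\rangle$. Here $\boldsymbol\mu_h$ is an unknown vector of signed measures with $\|\boldsymbol\mu_h(E)\|_2\le\sqrt d$ for all $E\subseteq\mathcal S$.

**Uncertainty sets.** We treat two models together. A pair $(s,a)$ selects a *site* $z$ with probability $p(z|s,a)$. The site has a feature $x_z$ and a nominal next-state law $\mu_{h,z}=\langle x_z,\boldsymbol\mu_h\rangle$.

- In the **$d$-rectangular** model, $\phi$ takes values in the simplex and each coordinate of $\boldsymbol\mu_h$ is a probability measure. The sites are $i\in[d]$, with $p(i|s,a)=\phi_i(s,a)$ and $x_i=\mathbf 1_i$.
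- In the **$(s,a)$-rectangular** model, each pair is its own site, with $x_{(s,a)}=\phi(s,a)$.

The adversary may replace each $\mu_{h,z}$ by any law within divergence $\rho$. Let $\mathcal U$ be the resulting set of kernels. The robust value of a Markov policy $\pi$ is given by $V^\pi_{H+1}=0$ and the usual recursion

$$
V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\Big[r_h(s,a)+\sum_zp(z|s,a)\inf_{\nu:\,D_f(\nu\|\mu_{h,z})\le\rho}\nu V^\pi_{h+1}\Big].
$$

Maximizing over actions gives $V^\star$ and a deterministic optimal policy $\pi^\star$.

**Offline dataset and learning goal.** For each $h$, the learner has $K$ transitions $\mathcal D_h=\{(s_h^\tau,a_h^\tau,\tilde s_h^\tau)\}_{\tau\in[K]}$. Given the pairs in $\mathcal D_h$, its next states are independent draws from $P_h^0$.

The data are **stagewise** if $\mathcal D_1,\dots,\mathcal D_H$ are independent. They are **trajectory** data if they come from $K$ i.i.d. episodes of a behavior policy. Using each episode at only one step turns $HK$ episodes into stagewise data of size $K$.

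The goal is to minimize $\mathrm{SubOpt}(\hat\pi)=V_1^\star(s_1)-V_1^{\hat\pi}(s_1)$. Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, $\Sigma_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top$ and $\Lambda_h=\Sigma_h+I/d$. We measure coverage by

$$
U=\frac1H\sup_{P\in\mathcal U}\sum_{h=1}^H\mathbb E^{\pi^\star,P}\Big[\sum_zp(z|s_h,a_h)\,\|x_z\|_{\Lambda_h^{-1}}\Big].
$$

In the $d$-rectangular model, $HU$ is the uncertainty function of Liu & Xu (2024), apart from the choice of ridge parameter.

## 4 Distribution-Band Pessimistic Value Iteration (DBPVI)

Earlier algorithms regress a transform of the value function that can blow up as a dual variable vanishes. We regress the indicators $\mathbb 1\{V\le v\}$ instead. They are bounded, and their conditional means are linear.

For a bounded random variable $X\ge m$ with law $F$, define

$$
R_m(F)=m+\inf\big\{\mathbb E[\zeta(X-m)]:\ \zeta\ge0,\ \mathbb E\zeta\le1,\ \mathbb Ef(\zeta)+f_\infty(1-\mathbb E\zeta)\le\rho\big\}.\tag{1}
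$$

**Proposition 4.1.**

1. The function $\omega$ is continuous, concave and nondecreasing, and $\omega(t)\ge(1-q_0)t$ on $[0,1]$. Also, $q_0=0$ if and only if $f_\infty=\infty$.
2. The value (1) depends only on $F$ and is convex in $F$. As a function of $X$, it is monotone and 1-Lipschitz in the supremum norm.
3. If $X\le m+B$, then $m\le R_m(F)\le m+(1-q_0)B$.
4. Let $F$ be the law of a bounded function $V$ under $\mu$. Then $\inf_{D_f(\nu\|\mu)\le\rho}\nu V=R_m(F)$ for $m=\inf V$. If $q_0=0$, any $m\le\inf V$ works.

The next theorem is the key step. It says that a point mass is the most sensitive nominal law, whatever the divergence and the radius.

**Theorem 4.2 (Sharp stability).** Let $F,F'$ be laws on $[m,m+B]$ with $F'(v)\le F(v)+t$ for all $v$, where $t\ge0$. Then
$$R_m(F)-R_m(F')\le B\,\omega(t).$$
For $t\le 1$, equality holds when $F=\delta_{m+B}$ and $F'=t\delta_m+(1-t)\delta_{m+B}$.

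**Algorithm 1 (DBPVI).** The inputs are a width $\beta$ and a precision $\varepsilon\in(0,1/2]$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $m=0$ if $q_0=0$, and $m=\inf_s\hat V_{h+1}(s)$ otherwise. Let $M=\max_\tau\hat V_{h+1}(\tilde s_h^\tau)$.
2. For a site $z$, set $\Gamma_h(z)=\beta\|x_z\|_{\Lambda_h^{-1}}$ and
$$\hat F_{h,z}(v)=x_z^\top\Lambda_h^{-1}\sum_\tau\phi_h^\tau\,\mathbb 1\{\hat V_{h+1}(\tilde s_h^\tau)\le v\}.$$
3. Let $F^+_{h,z}(v)$ be $0$ for $v<m$ and $1$ for $v\ge M$. For $m\le v<M$, let it be $\max_{m\le y\le v}\hat F_{h,z}(y)+\Gamma_h(z)$, clipped to $[0,1]$.
4. Compute a nonnegative multiple $\hat w_h(z)$ of $\varepsilon$ in $[R_m(F^+_{h,z})-2\varepsilon,\ R_m(F^+_{h,z})]$.
5. Set $\hat Q_h(s,a)=r_h(s,a)+\sum_zp(z|s,a)\hat w_h(z)$. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h=\max_a\hat Q_h$.

**Remark 4.3 (Computation).** Step 4 is a convex program with at most $K+1$ variables. The $d$-rectangular model needs $dH$ such programs. The $(s,a)$-rectangular model needs at most $HK|\mathcal A|$ to evaluate and store the values at the sampled next states, and $|\mathcal A|$ for each later decision. When $q_0>0$, step 1 also needs the minimum of $\hat V_{h+1}$ over states, as does the TV algorithm of Tang et al. (2025). KL and $\chi^2$ need no such minimization.

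## 5 Suboptimality Analysis

We give an upper bound in terms of $U$, specialize it under the standard coverage assumption, and then prove matching lower bounds.

### 5.1 Instance-Dependent Upper Bound

**Theorem 5.1.** Suppose Assumption 3.1 holds. Let $\delta\in(0,1)$ and $\beta=9+\sqrt{2L}$, where

- ($d$-rectangular, stagewise) $L=\log(dH/\delta)$;
- ($d$-rectangular, trajectory) $L=\log(dH/\delta)+d\log(1+H/\varepsilon)$;
- ($(s,a)$-rectangular, stagewise) $L=\log(H/\delta)+d\log5$.

For every $f$ and every $\rho>0$, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le2HH_0\,\omega(2\beta U)+2H\varepsilon .$$

### 5.2 Instance-Independent Upper Bound

**Assumption 5.2 (Robust partial coverage; Blanchet et al., 2023).** The model is $d$-rectangular, and for all $h$, $i$ and $P\in\mathcal U$,
$$\Sigma_h\succeq c^\dagger K\,\mathbb E^{\pi^\star,P}[\phi_i(s_h,a_h)^2]\,\mathbf 1_i\mathbf 1_i^\top .$$

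**Corollary 5.3.** Under Assumption 5.2, Theorem 5.1 holds with $U$ replaced by $d/\sqrt{c^\dagger K}$.

**Table 1.** Rates in $K$ for stagewise data, with the other parameters fixed and $q_0\le1/2$. Theorem 5.4 shows that each is optimal.

| Ball | $f(x)$ | $q_0$ | $\omega(t)$ as $t\to0$ | Rate |
|---|---|---|---|---|
| TV | $\lvert x-1\rvert/2$ | $\rho$ | $t$ | $K^{-1/2}$ |
| Reverse KL | $-\log x$ | $1-e^{-\rho}$ | $e^{-\rho}\,t\log(1/t)$ | $K^{-1/2}\log K$ |
| Squared Hellinger | $(\sqrt x-1)^2$ | $\rho-\rho^2/4$ | $2\sqrt{q_0(1-q_0)t}$ | $K^{-1/4}$ |
| $\chi^2$ | $(x-1)^2$ | $0$ | $\sqrt{\rho t}$ | $K^{-1/4}$ |
| Power, $p>1$ | $x^p-1$ | $0$ | $\rho^{1/p}t^{1-1/p}$ | $K^{-(p-1)/(2p)}$ |
| KL | $x\log x$ | $0$ | $\rho/\log(1/t)$ | $1/\log K$ |

For TV, Corollary 5.3 gives $\tilde O\big(dH\min\{H,1/\rho\}/\sqrt{c^\dagger K}\big)$ with stagewise data, and $\sqrt d$ times this with trajectory data. Earlier bounds under partial coverage scale as $d^{2}H^2/\sqrt K$ (Blanchet et al., 2023) and $d^{3/2}H^2/\sqrt K$ (Wang et al., 2024).

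For $\chi^2$, we have $\omega(t)=\min\{1,t+\sqrt{\rho t(1-t)}\}$ on $[0,1]$. With stagewise data, accuracy $\epsilon$ is therefore reached at
$$c^\dagger K=\tilde O\Big(\frac{d^2H^4}{\epsilon^2}+\frac{\rho^2d^2H^8}{\epsilon^4}\Big).$$

### 5.3 Information-Theoretic Lower Bound

A learner is any possibly randomized map from the data and the known quantities to a Markov policy.

**Theorem 5.4.** Let $q_0\le1/2$, $H\ge2$, $d\ge4$ and $\alpha\in(0,1/H]$. Put $k=\lfloor d/2\rfloor-1$, and suppose $n:=\alpha K/k^2\ge88\log(25dH)$. For either uncertainty model and either data model, there is a finite family of two-state instances with linear rewards such that:

1. On each instance, the following holds with probability at least $24/25$. In the $d$-rectangular model, $U\le10/\sqrt n$ and Assumption 5.2 holds with $c^\dagger=\alpha/100$. In the $(s,a)$-rectangular model, $U\le10/\sqrt{kn}$.
2. For every learner there is an instance on which, with probability at least $1/7$,
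$$\mathrm{SubOpt}(\hat\pi)\ge\frac H{6000}\min\{1,\;H_0\,\omega(n^{-1/2})\}.$$

Since $n^{-1/2}$ is of order $d/\sqrt{c^\dagger K}$, this matches Corollary 5.3 for stagewise data and every $c^\dagger\le1/(100H)$.

Let $\mathrm{Risk}(u)$ be the infimum of the numbers $r$ for which some learner satisfies
$$\Pr[U\le u\text{ and }\mathrm{SubOpt}(\hat\pi)>r]\le1/10$$
on every instance and every stagewise data distribution. Put $\kappa=1$ in the $d$-rectangular model and $\kappa=\sqrt d$ in the $(s,a)$-rectangular model.

**Corollary 5.5 (Minimax rate).** Let $q_0\le1/2$, $H\ge2$, $d\ge4$ and $0<\kappa u\le1/\sqrt{\log(25dH)}$. For universal constants $c,C>0$,
$$
c\ \le\ \frac{\mathrm{Risk}(u)}{H\min\{1,H_0\,\omega(\kappa u)\}}\ \le\ C\sqrt{\log(dH)}.
$$
Moreover, $\mathrm{Risk}(u)=O(u)$ as $u\to0$ if and only if $f$ has an affine asymptote, meaning that $f_\infty<\infty$ and $f_\infty x-f(x)$ has a finite limit as $x\to\infty$.

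The slow rates come from mixing. With $K$ direct samples, one can tell an impossible event from an event of probability about $1/K$. If the samples are mixed with another factor under which the event is common, the detection threshold rises to $K^{-1/2}$. The adversary then amplifies the undetected mass. In the $d$-rectangular model, no sampling scheme avoids this.

**Proposition 5.6 (Simulator).** For every $f$, $\rho$ and $K$, there are two $d$-rectangular instances with $d=3$, $H=2$, two states, two actions and features spanning $\mathbb R^3$, with the following property. Any learner making $K$ adaptive simulator queries has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\omega(K^{-1/2})/32$ on one of them.

Thus the extra assumption in earlier KL results cannot simply be dropped. Also, no choice of penalty parameter can give a penalized method the worst-case rate $K^{-1/2}$ on the $\chi^2$ or KL ball objective.

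## 6 Conclusion

The statistical cost of an $f$-divergence ball in a linear MDP is determined by the binary function $q$. Its value at zero sets the effective horizon, and its growth near zero sets the rate. Balls and penalties can therefore have very different sample complexities.

Two limitations remain. The matching lower bound assumes $q_0\le1/2$, which holds at every radius for KL, $\chi^2$ and power divergences. For trajectory data, our bounds leave a gap in sample size, up to logarithms, of $\min\{d,H\}$ in the $d$-rectangular model and $H$ in the $(s,a)$-rectangular model.

## A Proof of Properties of Worst-Case Expectations

We use three standard facts about $D_f$: joint convexity, the data-processing inequality, and joint lower semicontinuity on finite spaces.

### A.1 Proof of Proposition 4.1

*Part 1.* The set $\{(t,p):D_f(\mathrm{Ber}(p)\|\mathrm{Ber}(t))\le\rho\}$ is compact and convex, and it contains the diagonal. So $q$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Its maximum is $q(1)=1$, so it is nondecreasing. Concavity gives $\omega(t)\ge(1-q_0)t$. The claim about $q_0$ follows from
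$$D_f(\mathrm{Ber}(p)\|\mathrm{Ber}(0))=f(1-p)+f_\infty p.$$

We also record that, by continuity of $f$ on $(0,\infty)$,
$$
t f\Big(\frac{q(t)}t\Big)+(1-t)f\Big(\frac{1-q(t)}{1-t}\Big)=\rho\qquad\text{whenever }t>0\text{ and }q(t)<1.\tag{2}
$$

*Part 2.* Replacing $\zeta$ by $\mathbb E[\zeta|X]$ preserves the objective and, by Jensen's inequality, feasibility. So only the law matters. Feasible densities for two laws combine into a feasible density on a mixture of the two probability spaces, which gives convexity. Monotonicity and the Lipschitz bound follow from $\zeta\ge0$ and $\mathbb E\zeta\le1$.

*Part 3.* The lower bound is immediate. For the upper bound, take $\zeta\equiv1-q_0$.

*Part 4.* The density $\zeta$ of any $\nu$ in the ball is feasible in (1), and $\nu V\ge m+\mathbb E_\mu[\zeta(V-m)]$.

Conversely, take a feasible $\zeta$. If $f_\infty=\infty$, then $\mathbb E\zeta=1$, and $\nu=\zeta\mu$ attains the objective for any $m$. Otherwise, put $\nu=\zeta\mu+(1-\mathbb E\zeta)\delta_s$, with $V(s)$ arbitrarily close to $m=\inf V$. This law is in the ball because $f(x+y)\le f(x)+f_\infty y$ for $x,y\ge0$. ∎

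### A.2 Proof of Theorem 4.2

Rescale so that $m=0$ and $B=1$, and write $R=R_0$. Proposition 4.1(4) on $\{0,1\}$ gives
$$R(s\delta_0+(1-s)\delta_1)=1-q(s).\tag{3}$$
This proves the equality case. For the inequality, Proposition 4.1(3) lets us assume $t<1$.

**Step 1: reduction to a path.** Let $F_s=\min\{F+s,1\}$ on $[0,\infty)$. This law is obtained by moving the top $s$ of the mass of $F$ to $0$. Since $F'\le F_t$, quantile coupling and monotonicity give $R(F')\ge R(F_t)$. With $g(s)=R(F_s)$, it remains to show
$$g(0)-g(t)\le q(t)-q(0).$$

Rounding values down to a grid commutes with $F\mapsto F_s$ and changes $R$ by at most the mesh. So we may assume that $F$ has finite support.

Then $s\mapsto F_s$ is piecewise affine, so $g$ is piecewise convex. It is lower semicontinuous, by compactness of the simplex on $\{0\}\cup\operatorname{supp}F$ and lower semicontinuity of $D_f$. Hence $g$ is continuous and, like $q$, absolutely continuous. It suffices to prove $-g'(s)\le q'(s)$ for almost every $s$. Since $g$ is nonnegative and nonincreasing, we need only consider $g(s)>0$.

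**Step 2: dual certificates.** Let $\mu$ be a finitely supported law on $[0,1]$ with $\mu(0)>0$ and $R(\mu)>0$. By Proposition 4.1(4) on $\operatorname{supp}\mu$,
$$R(\mu)=\min\Big\{\sum_v\mu(v)\zeta_vv:\ \zeta\ge0,\ \sum_v\mu(v)\zeta_v=1,\ \sum_v\mu(v)f(\zeta_v)\le\rho\Big\}.$$

The point $\zeta\equiv1$ satisfies Slater's condition. So there are multipliers $\eta\in\mathbb R$ and $\lambda\ge0$ for the last two constraints. If $\lambda=0$, the divergence constraint could be dropped, and the value would be $0$. Hence $\lambda>0$, and a minimizer satisfies
$$\sum_v\mu(v)f(\zeta_v)=\rho,\qquad y(v):=\frac{\eta-v}\lambda\in\partial f(\zeta_v)\quad(v\in\operatorname{supp}\mu).\tag{4}$$

Let $f^*(y)=\sup_{x\ge0}\{xy-f(x)\}$. This function is convex, nondecreasing, and finite on $(-\infty,y(0)]$. Define the nondecreasing function
$$\psi(v)=\eta-\lambda\rho-\lambda f^*(y(v)),\qquad v\in[0,1].$$

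By (4) at $v=0$, we have $\eta/\lambda\le f_\infty$. So for any $X\in[0,1]$ and any $\zeta'$ feasible in (1),
$$\mathbb E[\zeta'X]\ \ge\ \mathbb E[\zeta'X+\lambda f(\zeta')]+\eta(1-\mathbb E\zeta')-\lambda\rho\ \ge\ \mathbb E\psi(X).$$
Thus
$$R(\mu')\ge\mu'\psi\quad\text{for every law }\mu'\text{ on }[0,1],\tag{5}$$
and (4) gives equality at $\mu'=\mu$. Finally,
$$\psi(1)-\psi(0)=\frac{f^*(y(0))-f^*(y(1))}{y(0)-y(1)}.\tag{6}$$

**Step 3: comparison with a binary law.** Fix $0<s_0<s<1$ such that $g(s)>0$ and $q$ is differentiable at $s_0$. Apply Step 2 to $\mu=F_s$. Apply it also to $\mu^\circ=s_0\delta_0+(1-s_0)\delta_1$, which is allowed because $R(\mu^\circ)\ge g(s)>0$. Mark the objects of the second problem by $\circ$.

By (3) and (5),
$$\psi^\circ(1)-\psi^\circ(0)=q'(s_0).$$
Since $\rho>0$, the optimal binary densities satisfy
$$0<\zeta_1^\circ=\frac{1-q(s_0)}{1-s_0}<1<\zeta_0^\circ=\frac{q(s_0)}{s_0}.$$

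*We claim that $y(0)\le y^\circ(0)$.* Put $p=\mu(0)\ge s>s_0$. Data processing gives $p\zeta_0\le q(p)$, and concavity gives $q(p)/p\le q(s_0)/s_0$.

The latter inequality is strict. Otherwise $q$ would be linear through the origin on $[0,s_0]$, and the left side of (2) would tend to $0$ as $t\to0$. Therefore $\zeta_0<\zeta_0^\circ$, and the claim follows from monotonicity of $\partial f$.

*We claim that $y(1)\le y^\circ(1)$.* Suppose not. Then $y(v)>y^\circ(1)$ for all $v\in[0,1]$, and $y(v)<y(0)$ for $v>0$. Monotonicity of $\partial f$ gives
$$\zeta_1^\circ\le\zeta_v\le\zeta_0<\zeta_0^\circ\qquad(v\in\operatorname{supp}\mu).$$

Let $\bar f$ be the chord of $f$ over $[\zeta_1^\circ,\zeta_0^\circ]$. By (2), $\bar f(1)=\rho>f(1)$, so $f<\bar f$ throughout the open interval. The $\zeta_v$ have mean $1$, so at least one of them lies in that open interval. Hence
$$\sum_v\mu(v)f(\zeta_v)<\sum_v\mu(v)\bar f(\zeta_v)=\bar f(1)=\rho,$$
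contradicting (4).

**Step 4: conclusion.** The chord slope of a convex function is nondecreasing in each endpoint. So (6) and the two claims give $\psi(1)-\psi(0)\le q'(s_0)$.

For $s'>s$, passing from $F_s$ to $F_{s'}$ moves mass at most $s'-s$. By (5),
$$g(s')\ge g(s)-(s'-s)\,q'(s_0).$$
Let $s'\downarrow s$, and then $s_0\uparrow s$. This gives $-g'(s)\le q'(s)$ wherever both derivatives exist. ∎

## B Proof of the Upper Bounds of Suboptimality

### B.1 A Uniform Confidence Band

Let $F_{h,z}$ be the law of $\hat V_{h+1}$ under $\mu_{h,z}$.

**Lemma B.1.** In each setting of Theorem 5.1, with probability at least $1-\delta$,
$$\sup_v|\hat F_{h,z}(v)-F_{h,z}(v)|\le\Gamma_h(z)\qquad\text{for all }h,z.$$

*Proof.* Fix $h$ and a function $V$, and condition on the pairs in $\mathcal D_h$. Put $b(v)=\boldsymbol\mu_h(\{V\le v\})$. For $x\in\mathbb R^d$, let $c_\tau=x^\top\Lambda_h^{-1}\phi_h^\tau$, so that $\|c\|_2\le\|x\|_{\Lambda_h^{-1}}$. Then
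$$
\sum_\tau c_\tau\mathbb 1\{V(\tilde s_h^\tau)\le v\}-x^\top b(v)=\sum_\tau c_\tau\Big(\mathbb 1\{V(\tilde s_h^\tau)\le v\}-\langle\phi_h^\tau,b(v)\rangle\Big)-\frac1d\,x^\top\Lambda_h^{-1}b(v).
$$
The last term is at most $\|x\|_{\Lambda_h^{-1}}$ in absolute value, because $\|b(v)\|_{\Lambda_h^{-1}}\le\sqrt d\,\|b(v)\|_2\le d$.

Let $Z(x)$ be the supremum over $v$ of the absolute value of the centered sum. Symmetrize, and sort the samples by $V(\tilde s_h^\tau)$. This bounds $\mathbb EZ(x)$ by twice the expected largest absolute partial sum of a Rademacher series with coefficients $c_\tau$. Doob's $L^2$ inequality then gives $\mathbb EZ(x)\le4\|c\|_2$.

Changing sample $\tau$ changes $Z(x)$ by at most $|c_\tau|$. By McDiarmid's inequality,
$$\Pr\Big[Z(x)>\big(4+\sqrt{L/2}\big)\|x\|_{\Lambda_h^{-1}}\Big]\le e^{-L}.$$

With stagewise data, $\hat V_{h+1}$ is independent of $\mathcal D_h$, so we may take $V=\hat V_{h+1}$. In the $d$-rectangular model, take a union bound over $h$ and the $d$ basis vectors. In the $(s,a)$-rectangular model, take one over $h$ and a $1/2$-net of the $\Lambda_h^{-1}$-unit sphere, of size at most $5^d$. Since $Z$ is a seminorm, its supremum on the sphere is at most twice its maximum on the net.

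With $d$-rectangular trajectory data, $\hat V_{h+1}$ is determined by $\hat w_{h+1}\in(\varepsilon\mathbb Z\cap[0,H])^d$. Add a union bound over these at most $(1+H/\varepsilon)^d$ functions.

In every case the total error is at most $(9+\sqrt{2L})\|x_z\|_{\Lambda_h^{-1}}$. ∎

### B.2 Proof of Theorem 5.1

By induction, $0\le\hat V_h\le H-h+1$. If $q_0>0$, Proposition 4.1(3) shows that $B_h=\sup\hat V_h-\inf\hat V_h$ satisfies
$$B_h\le1+2\varepsilon+(1-q_0)B_{h+1},$$
so $B_h\le2/q_0$. Hence, for any $q_0$, both $F_{h,z}$ and $F^+_{h,z}$ are supported on $[m,m+2H_0]$.

On the event of Lemma B.1,
$$F_{h,z}\le F^+_{h,z}\le F_{h,z}+2\Gamma_h(z).$$
For $v<M$, this follows from the construction. For $v\ge M$, the function $\hat F_{h,z}$ is constant and within $\Gamma_h(z)$ of $1$, so $F_{h,z}(v)\ge1-2\Gamma_h(z)$.

Write $T_{h,z}V=\inf_{D_f(\nu\|\mu_{h,z})\le\rho}\nu V$. Apply Theorem 4.2 with $t=0$ and with $t=2\Gamma_h(z)$. With Proposition 4.1(4), this gives
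$$0\le T_{h,z}\hat V_{h+1}-\hat w_h(z)\le2H_0\,\omega(2\Gamma_h(z))+2\varepsilon.\tag{7}$$
The left inequality and monotonicity of $T_{h,z}$ yield $\hat V_h\le V_h^{\hat\pi}$ by backward induction.

Fix $\iota>0$. Choose $\nu_{h,z}$ in the ball with $\nu_{h,z}\hat V_{h+1}\le T_{h,z}\hat V_{h+1}+\iota$. These laws define a kernel $P\in\mathcal U$. For $a=\pi_h^\star(s)$, inequality (7) gives
$$
V_h^\star(s)-\hat V_h(s)\le\sum_zp(z|s,a)\Big[\nu_{h,z}(V^\star_{h+1}-\hat V_{h+1})+2H_0\,\omega(2\Gamma_h(z))+2\varepsilon+\iota\Big].
$$
Unroll this recursion under $(\pi^\star,P)$. Apply Jensen's inequality to $\omega$ over the step, the trajectory and the site. We obtain
$$V_1^\star(s_1)-\hat V_1(s_1)\le2HH_0\,\omega(2\beta U)+H(2\varepsilon+\iota).$$
Let $\iota\to0$ and use $\hat V_1\le V_1^{\hat\pi}$. ∎

### B.3 Proof of Corollary 5.3

If $\Lambda_h\succeq c\,xx^\top$ with $c>0$, then $\|x\|^2_{\Lambda_h^{-1}}\le1/c$. So Assumption 5.2 and $(\mathbb E\phi_i)^2\le\mathbb E\phi_i^2$ give
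$$\mathbb E^{\pi^\star,P}[\phi_i(s_h,a_h)]\,\|\mathbf 1_i\|_{\Lambda_h^{-1}}\le(c^\dagger K)^{-1/2}.$$
Sum over $i$ and average over $h$. ∎

## C Proof of the Information-Theoretic Lower Bounds

### C.1 Construction of Hard Instances

Let $\ell=\lfloor H_0\rfloor$. Then $2\le\ell\le H$, $\ell\ge H_0/2$ and $q_0\le1/\ell$. By continuity, choose $\theta\le n^{-1/2}$ such that
$$w:=\omega(\theta)=\min\{\omega(n^{-1/2}),\,1/(2\ell)\}.$$

There are two states: a good initial state $\mathsf g$ and a bad state $\mathsf b$. The factors are $(j,\pm)$ for $j\in[k]$, together with $\mathsf B$ and $\mathsf W$. If $d$ is odd, add one unused factor. At $\mathsf b$, every action has feature $\mathbf 1_{\mathsf B}$ and reward $0$. At $\mathsf g$, the actions are as follows.

| Action | Feature | Reward |
|---|---|---|
| play $\sigma\in\{\pm\}^k$ | $\frac1k\sum_j\mathbf 1_{(j,\sigma_j)}$ | $1$ |
| probe $(j,\pm)$ | $\frac12(\mathbf 1_{(j,\pm)}+\mathbf 1_{\mathsf B})$ | $1/2$ |
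| drop | $\mathbf 1_{\mathsf B}$ | $0$ |
| wait | $\mathbf 1_{\mathsf W}$ | $0$ |

The rewards are linear in the features. Instances are indexed by $\xi\in\{\pm\}^{H\times k}$. Steps divisible by $\ell$ are *reset steps*, at which every factor has law $\delta_{\mathsf g}$. At the other steps,
$$
\mu_{h,\mathsf B}=\delta_{\mathsf b},\qquad\mu_{h,\mathsf W}=\mu_{h,(j,\xi_{hj})}=\delta_{\mathsf g},\qquad\mu_{h,(j,-\xi_{hj})}=(1-\theta)\delta_{\mathsf g}+\theta\delta_{\mathsf b}.
$$

The behavior policy takes each probe with probability $\alpha/(4k^2)$, drops with probability $\alpha/2$, and otherwise waits. For stagewise data, each sample starts at $\mathsf g$ and draws its action from this policy.

### C.2 Proof of Theorem 5.4

**Robust values.** For a policy $\pi$, let $G_h=V_h^\pi(\mathsf g)-V_h^\pi(\mathsf b)$, and let $\bar r_h$ be its mean reward at $\mathsf g$. Suppose $G_{h+1}\ge0$. A site that gives nominal probability $t$ to $\mathsf b$ then has worst-case value $V^\pi_{h+1}(\mathsf b)+(1-q(t))G_{h+1}$. Therefore
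$$
\begin{aligned}
\text{non-reset steps:}\quad&G_h=\bar r_h+(1-p_h)G_{h+1},&&V_h^\pi(\mathsf b)=V^\pi_{h+1}(\mathsf b),\\
\text{reset steps:}\quad&G_h=\bar r_h,&&V_h^\pi(\mathsf b)=V^\pi_{h+1}(\mathsf b)+(1-q_0)G_{h+1}.
\end{aligned}
$$
Here $p_h\in[q_0,1]$ is the worst-case probability of moving from $\mathsf g$ to $\mathsf b$. By induction $G_h\ge0$ for all $h$, and
$$V_1^\pi(\mathsf g)=G_1+(1-q_0)\sum_{\text{reset }h}G_{h+1}.\tag{8}$$

Playing $\xi_h$ gives $\bar r_h=1$ and $p_h=q_0$. This maximizes every $G_h$, so it is optimal. Call its gaps $G_h^\star$. Every action at $\mathsf g$ other than a play is strictly suboptimal.

**Coverage.** A behavior trajectory is at $\mathsf g$ at step $h$ with probability at least $(1-1/H)^{H-1}\ge1/e$. In either data model, the count of each probe at $(h,\mathsf g)$ is thus binomial with mean at least $n/11$. The drop count is binomial with mean at least $2k^2n/11$.

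By Chernoff's bound, all these counts are at least half their means with probability at least $1-dHe^{-n/88}\ge24/25$. Assume this event.

If $x=\sum_ac_a\phi(\mathsf g,a)$ and action $a$ has count $N_a$, the Cauchy–Schwarz inequality gives $xx^\top\preceq(\sum_ac_a^2/N_a)\Sigma_h$. Each $\mathbf 1_{(j,\pm)}$ is twice a probe feature minus the drop feature. Hence
$$
\mathbf 1_{(j,\pm)}\mathbf 1_{(j,\pm)}^\top\preceq\frac{99}n\Sigma_h,\qquad
\phi(\mathsf g,\sigma)\phi(\mathsf g,\sigma)^\top\preceq\frac{99}{kn}\Sigma_h,\qquad
\mathbf 1_{\mathsf B}\mathbf 1_{\mathsf B}^\top\preceq\frac{11}{k^2n}\Sigma_h.
$$

The optimal policy uses only play features and $\mathbf 1_{\mathsf B}$, which gives both bounds on $U$. Along this policy, $\phi_{(j,\pm)}^2\le1/k^2$ and $\phi_{\mathsf W}=0$. So Assumption 5.2 holds with $c^\dagger K=k^2n/100=\alpha K/100$. This proves part 1.

**From mistakes to suboptimality.** Define
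$$E_{hj}=1-\pi_h(\{\text{play }\sigma:\sigma_j=\xi_{hj}\}\mid\mathsf g),\qquad E_h=\frac1k\sum_jE_{hj}.$$
Write $E_h=E_h'+E_h''$. Here $E_h'$ is the probability of not playing, and $E_h''$ is the expected fraction of wrong coordinates, counted as zero when not playing.

At a non-reset step, consider a play with a fraction $x$ of wrong coordinates. In the $d$-rectangular model, its worst-case failure probability is $q_0+xw$. In the $(s,a)$-rectangular model, it is $q(x\theta)\ge q_0+xw$, by concavity. Thus
$$p_h\ge q_0+wE_h'',\qquad1-\bar r_h\ge E_h'/2\ge\ell wE_h'.$$

Split the steps into consecutive blocks of length $\ell$. Let $h$ have position $i<\ell$ in a complete block. Then
$$G^\star_{h+1}=\sum_{j=0}^{\ell-i-1}(1-q_0)^j\ge\frac{\ell-i}e.$$
Put $\Delta_h=G_h^\star-G_h\ge0$. Using $1-q_0-w\ge1-\frac3{2\ell}\ge(1-1/\ell)^2$, we get
$$
\begin{aligned}
\Delta_h&\ge(1-\bar r_h)+wE_h''G^\star_{h+1}+(1-q_0-w)\Delta_{h+1}\\
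&\ge\frac{w(\ell-i)}eE_h+\Big(1-\frac1\ell\Big)^2\Delta_{h+1}.
\end{aligned}
$$

Unroll within each complete block, using $(1-1/\ell)^{2(\ell-1)}\ge e^{-2}$. Then (8) and $1-q_0\ge1/2$ give
$$\mathrm{SubOpt}(\pi)\ge\frac w{2e^3}\sum_h(\ell-i(h))E_h,$$
where $h$ ranges over the non-reset steps of complete blocks and $i(h)$ is its position. The weights sum to $\lfloor H/\ell\rfloor\,\ell(\ell-1)/2\ge H\ell/8$. Let $\bar E\in[0,1]$ be the corresponding weighted average of the $E_h$. Then
$$\mathrm{SubOpt}(\pi)\ge\frac{H\ell w}{16e^3}\,\bar E.\tag{9}$$

**Mistakes are unavoidable.** Flipping $\xi_{hj}$ affects the data only through the probes $(j,\pm)$ at step $h$. It exchanges their failure probabilities $1/2$ and $(1+\theta)/2$. Since $\theta\le1/2$, the KL divergence between these Bernoulli laws is at most $\theta^2$ in either direction.

By the chain rule, the KL divergence between the two dataset laws is at most
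$$K\cdot\frac{2\alpha}{4k^2}\cdot\theta^2=\frac{n\theta^2}2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any fixed policy, the values of $E_{hj}$ under the two instances sum to at least $1$. So for uniformly random $\xi$, every learner has $\mathbb EE_{hj}\ge1/4$. It follows that $\mathbb E\bar E\ge1/4$, and hence $\Pr[\bar E\ge1/8]\ge1/7$. Some fixed $\xi$ satisfies the same probability bound.

Finally, $\ell w\ge\frac12\min\{1,H_0\,\omega(n^{-1/2})\}$ and $256e^3<6000$. Part 2 now follows from (9). ∎

### C.3 Proof of Corollary 5.5

Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

For the upper bound, apply Theorem 5.1 with $\delta=1/10$ and $\varepsilon=\kappa u/2\le\omega(\kappa u)$. Use $\beta=O(\kappa\sqrt{\log(dH)})$ and the trivial bound $\mathrm{SubOpt}\le H$.

For the lower bound, apply Theorem 5.4 with $n=100/u^2$ in the $d$-rectangular model and $n=100/(ku^2)$ in the $(s,a)$-rectangular model. These values are realized by taking $K$ large and $\alpha=nk^2/K$. Since $k\ge d/5$, we have $n^{-1/2}\ge\kappa u/23$. The two events of that theorem occur together with probability at least $1/7-1/25>1/10$.

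The last assertion follows from Lemma D.1. ∎

### C.4 Proof of Proposition 5.6

Use the construction of Section C.1 with $k=1$, $H=2$ and $\theta=1/(2\sqrt K)$. Keep only the two probe actions and the factors $(1,\pm)$ and $\mathsf B$. Step 1 is a non-reset step, and step 2 is a reset step.

Then $V_2(\mathsf g)=1/2$ and $V_2(\mathsf b)=0$, so the wrong first action loses $\omega(\theta)/4$. Each query contributes at most $\theta^2$ to the KL divergence between the two transcripts. Their total variation distance is therefore at most $1/2$.

On one of the instances, the wrong action has expected probability at least $1/4$. The expected loss is at least $\omega(\theta)/16\ge\omega(K^{-1/2})/32$. ∎

## D Proof of Technical Lemmas

**Lemma D.1.** If $q_0<1$, then $\omega(t)=O(t)$ as $t\to0$ if and only if $f$ has an affine asymptote.

*Proof.* Equation (2) holds for all small $t>0$.

Suppose $f_\infty=\infty$, so that $q_0=0$. If $q(t)=O(t)$, the left side of (2) tends to $0$, which is impossible. So neither property holds.

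Suppose $f_\infty<\infty$, so that $q_0\in(0,1)$. Put
$$A(x)=f_\infty x-f(x),\qquad J(p)=f_\infty p+f(1-p).$$
The function $A$ is nondecreasing. The function $J$ is convex, with $J(0)=0$ and $J(q_0)=\rho$. Since $f$ is Lipschitz near $1-q_0$, equation (2) becomes
$$t\,A(q(t)/t)=J(q(t))-J(q_0)+O(t).$$
For small $t$, convexity gives
$$\frac\rho{q_0}\,\omega(t)\le J(q(t))-J(q_0)\le C_{f,\rho}\,\omega(t).$$
As $q(t)/t\to\infty$, the ratio $\omega(t)/t$ stays bounded exactly when $A$ has a finite limit at infinity. ∎

**Entries of Table 1.** For TV, $\chi^2$ and squared Hellinger, solving (2) gives, respectively,
$$q(t)=t+\rho,\qquad q(t)=t+\sqrt{\rho t(1-t)},\qquad q(t)=\sin^2\!\big(\arcsin\sqrt t+\arccos(1-\rho/2)\big),$$
each valid until it first reaches $1$.

For power divergences and KL, $q(t)\to0$ as $t\to0$, so the second term of (2) vanishes in the limit. This gives $q(t)^pt^{1-p}\to\rho$ and $q(t)\log(1/t)\to\rho$, respectively.

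For reverse KL, equation (2) reads $-\log(1-q(t))=\rho+t\log(1/t)+O(t)$, which gives $\omega(t)\sim e^{-\rho}\,t\log(1/t)$.
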